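# On the optimal recovery problem on a grid and the finiteness of minimax weights in nonparametric regression

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08, 41A15, 49J30, 90C25.

*Key words and phrases.* Hölder class, optimal recovery, minimax linear estimator, finiteness of support, Euler spline, Fuller's problem.

**Abstract.** The solution of the optimal recovery problem for a Hölder class of smoothness $\beta$ is known to have compact support. We ask whether this survives when the integral is replaced by a sum over an infinite equispaced grid through the point of estimation. For $0<\beta\le2$ the optimal sequence has finite support. For integer $\beta\ge4$ its support is infinite, except on coarse grids, where it is a single point. For $\beta=3$ both cases occur on intervals of arbitrarily small grid steps. When $\beta$ is an integer and the support is infinite, the extremal function approaches an Euler spline, and the sequence has at most two possible rates of decay. For integer $\beta\ge2$ the results are applied to exact minimax linear estimation. Non-integer $\beta>2$ is not treated.

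## 1. INTRODUCTION

Suppose that $f(0)$ is to be estimated from the observations

$$Y_i=f(i/N)+\xi_i,\qquad i\in\mathbb Z, \tag{1}$$

where the $\xi_i$ are independent $N(0,\sigma^2)$ variables and $f$ lies in the Hölder class

$$\Sigma(\beta,L)=\{f:\ |f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^\alpha,\ t,s\in\mathbb R\}.$$

Here $\beta=m+\alpha$, $m$ is an integer and $0<\alpha\le1$. Put $\Sigma=\Sigma(\beta,1)$. Since Korostelev (1993) and Donoho (1994a), exact asymptotic constants and optimal kernels for these classes have been expressed through the solution of

$$\int x^2(t)\,dt\to\inf,\qquad x\in\Sigma,\quad x(0)=1. \tag{2}$$

Donoho conjectured that for $\beta=2$ this solution has unbounded support. Leonov (1995) pointed out that the case $\beta=2$ had been solved by Fuller (1960), whose solution reaches zero in finite time. Developing an idea of Zelikin and Borisov (1991), he obtained compactness of the support for all $\beta>1$. See Zhao (1997) and Gao (2017) for the resulting interior and boundary kernels when $\beta=2$.

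Problem (2) describes the limit $N\to\infty$. For fixed $N$, exactly optimal linear procedures are governed by the same problem with the sum $\sum x^2(ih)$ in place of the integral; see Donoho (1994b) and Armstrong and Kolesár (2018). After rescaling it reads

$$\sum_{i\in\mathbb Z}x^2(i)\to\inf,\qquad x\in\Sigma,\quad x(0)=a, \tag{3}$$

where $a=h^{-\beta}$. The optimal weights are proportional to $y_i=x(i)$.

For classes defined by a Taylor remainder at one point, finite-sample weights were found by Sacks and Ylvisaker (1978). For the Hölder class with $\beta=2$ they are computed numerically by Imbens and Wager (2019). For integer $\beta$ and exact data, optimal recovery is achieved by spline interpolation (Micchelli, Rivlin and Winograd (1976)). On a grid, interpolation by splines of degree at least two is not local (Schoenberg (1973)). But this concerns noiseless recovery between the nodes. We know of no result on the support of the solution of (3).

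Our question is: **does the finiteness of the solution of (2) pass to (3), at least on fine grids?**

There is $a_0\in(0,1]$ such that for $a\le a_0$ the sequence $y$ is concentrated at the origin. For $a>a_0$, which includes every step $h<1$, we prove the following.

(a) If $0<\beta\le2$, then $y$ has finite support.

(b) If $\beta\ge4$ is an integer, then $y$ never has finite support.

(c) If $\beta=3$, each of the two cases occurs on intervals of values of $a$ lying arbitrarily far to the right.

(d) If $\beta\ge3$ is an integer and the support is infinite, then $x$ does not tend to zero: it approaches an Euler spline, which vanishes on the grid. The ratio $y_{i+1}/y_i$ converges. The limit is $2\sqrt2-3$ for $\beta=3$. For $\beta\ge4$ it is one of two explicit numbers, and each occurs for arbitrarily large $a$.

Section 2 collects the tools from spline theory, Section 3 proves (a)–(d), and Section 4 returns to regression. There we also show, for integer $\beta$, that a Poisson design restores finiteness.

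## 2. REMARKS ON THE GRID PROBLEM AND CARDINAL SPLINES

Put $n=m+1$, so that $n=\beta$ for integer $\beta$. A *cell* is an interval $[j,j+1]$, $j\in\mathbb Z$. We write $\Delta$ for the forward difference, $\|\cdot\|$ for the norm of $\ell_2(\mathbb Z)$, and $e$ for the unit vector at the origin.

For $f\in\Sigma$, Taylor's formula and polynomial interpolation give

$$|\Delta^nf(i)|\le1,\qquad \max_{r\le m}|f^{(r)}(t)|\le C\Big(1+\max_{|i-t|\le n}|f(i)|\Big). \tag{4}$$

Likewise, a sequence in $\Sigma$ that is bounded at $n$ distinct points has a subsequence converging locally in $C^m$ to an element of $\Sigma$. Hence $K=\{f|_{\mathbb Z}:f\in\Sigma\}\cap\ell_2$ is closed and convex. Let $a_0=\max\{a:ae\in K\}$. A small smooth bump shows that $a_0>0$, and (4) gives $a_0\le1$.

**LEMMA 1.** *For $p>0$ let $y=y(p)$ be the projection of $pe$ onto $K$. Then $y$ is even, depends continuously on $p$, and is the unique optimal sequence in (3) for $a=y_0$. Every $a>0$ arises in this way. For each $i$, $y_i\to+\infty$ as $p\to\infty$.*

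*Proof.* The projection is unique and non-expansive, and $\|z-pe\|^2=\|z\|^2-2pz_0+p^2$. This proves the first assertions. For $z\in K$ we have

$$p(z_0-y_0)\le\langle y,z-y\rangle\le\|z\|^2/4 .$$

As $z_0$ can be arbitrarily large, $y_0\to\infty$. Since $y_0=p$ for $p\le a_0$, all $a>0$ occur.

Next, $|y_i|\le y_0$, for otherwise a shift of $\pm y$ would be closer to $pe$. By (4), every pointwise limit of $y/y_0$ is a bounded sequence with zero $n$-th difference. It is therefore identically 1. □

The other three lemmas of this section are classical in substance; compare de Boor and Schoenberg (1976), whose use of the Budan–Fourier theorem we follow. We prove the versions needed here.

For a given order $r$, let $S(f,t)$ be the number of sign changes in $f(t),f'(t),\dots,f^{(r)}(t)$. The last entry stands for the sign of $f^{(r)}$ near $t$.

**LEMMA 2.** *Let $f^{(r-1)}$ be Lipschitz on $[t_1,t_2]$. Let $f^{(r)}$ have $s<\infty$ sign changes and a strict sign near each end point, and let $f,\dots,f^{(r-1)}$ be non-zero at the end points. Then the number of sign changes of $f$ is at most*

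$$s+S(f,t_1)-S(f,t_2). \tag{5}$$

*If $f^{(r)}\ne0$ a.e., then (5) also bounds the number of zeros of $f$. If that number equals (5), then for each $l\le r-2$ the zeros of $f^{(l)}$ are simple and $f^{(l+1)}$ vanishes exactly once between two consecutive ones. Moreover, $f^{(l+1)}$ does not vanish after the last of them if $f^{(l)}f^{(l+1)}(t_2)>0$.*

*Proof.* Let $Z$ count zeros or sign changes, as appropriate; for $f^{(r)}$ it counts sign changes. Rolle's theorem gives a zero of $f'$ between consecutive zeros of $f$. There is one more before the first if $ff'(t_1)>0$, and one more after the last if $ff'(t_2)<0$. Thus

$$Z(f)\le Z(f')+\mathbf 1\{ff'(t_1)<0\}-\mathbf 1\{ff'(t_2)<0\},$$

which also holds when $Z(f)=0$. Add these inequalities for $f,\dots,f^{(r-1)}$. In the case of equality there are no zeros besides those just listed. □

In the rest of this section $\beta=n\ge2$. Let $q$ be the integer part of $n/2$. Put $\theta=1/2$ for odd $n$ and $\theta=1$ for even $n$.

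The *Euler spline* $E\in\Sigma$ satisfies $E(t+1)=-E(t)$ and $|E^{(n)}|=1$, and $E^{(r)}(t)$ has the sign of $\sin(\pi t+r\pi/2)$ for $0\le r\le n$. It has simple zeros at the integers, and $E^{(n)}$ changes sign on $\theta+\mathbb Z$. For $\theta-1/2<\tau<\theta$ and $j\in\mathbb Z$,

$$S(E,j+\tau)=q,\qquad E^{(n)}(j+\tau)=(-1)^{j+q}. \tag{6}$$

**LEMMA 3.** *If $f\in\Sigma$ vanishes on $\mathbb Z$, then $|f|\le|E|$.*

*Proof.* Suppose that $E(t_0)=cf(t_0)$ with $|c|<1$ and $t_0\notin\mathbb Z$. By (4) the derivatives of $f$ are bounded. So there is a slowly varying, compactly supported cut-off $\chi$ with $\chi(t_0)=1$ and $|c(\chi f)^{(n)}|<1$. For large integer $R$, the function $E-c\chi f$ has at least $2R+1$ zeros in $[-R+\tau,R+\tau]$, whereas (5) equals $2R$. □

A *spline* will mean a function of class $C^{n-2}$ that is a polynomial of degree less than $n$ on each cell. For splines, $S$ is taken with $r=n-1$. Let $B_l$ be the B-spline with knots $0,1,\dots,l$ and integral 1, so that $\Delta^nf(i)=\int B_n(t-i)f^{(n)}(t)\,dt$. For a spline $\psi$ put

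$$d_i(\psi)=(-1)^{n-1}\big[\psi^{(n-1)}(i+)-\psi^{(n-1)}(i-)\big].$$

If $\psi$ is integrable and $f\in\Sigma$ is bounded on $\mathbb Z$, integration by parts gives

$$\int_j^\infty\psi f^{(n)}=-\sum_{r=0}^{n-1}(-1)^r\psi^{(r)}(j+)f^{(n-1-r)}(j)-\sum_{i>j}d_i(\psi)f(i). \tag{7}$$

On the whole line, $\int\psi f^{(n)}=-\sum_i d_i(\psi)f(i)$.

For $t\ge0$ define $\phi_\lambda(t)=\sum_{i\ge0}\lambda^iB_n(t+n-1-i)$, with $0^0=1$. Then $\phi_\lambda(t+1)=\lambda\phi_\lambda(t)$. The Euler–Frobenius polynomial $\Pi(\lambda)=\phi_\lambda(\theta)$ has degree $n-1$. Its roots are simple, non-positive and different from $-1$, and exactly $q$ of them exceed $-1$ (Schoenberg (1973)). Denote these by

$$-1<\lambda_1<\dots<\lambda_q\le0,$$

and write $\phi_k=\phi_{\lambda_k}$. We have $\lambda_q=0$ exactly when $n$ is even. For $n=3$, $\lambda_1=2\sqrt2-3$. For $n=4$, $\lambda_1=\sqrt3-2$ and $\lambda_2=0$.

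**LEMMA 4.** *The integrable splines on $[0,\infty)$ that vanish at $\theta,\theta+1,\dots$ have the basis $\phi_1,\dots,\phi_q$. For all $\tau<\theta$ sufficiently close to $\theta$, the numbers $\phi_k^{(r)}(\tau)$, $r<n$, are non-zero and $S(\phi_k,\tau)=n-1-q+k$.*

*Proof.* The B-spline coefficients of such a spline satisfy the linear recurrence with characteristic polynomial $\Pi$. This gives the first assertion.

For $0<t<1$ put $u=1-t$ and $P_l(\lambda)=\sum_{i=0}^{l-1}B_l(u+i)\lambda^i$. The standard B-spline recurrences give $P_1=1$ and

$$\phi_\lambda^{(r)}(t)=(\lambda-1)^rP_{n-r}(\lambda),\qquad lP_{l+1}=\big(u(1-\lambda)+l\lambda\big)P_l+\lambda(1-\lambda)P_l' .$$

At a negative root of $P_l$, therefore, $P_{l+1}$ has the sign of $-P_l'$. By induction, $P_l$ has $l-1$ simple negative roots, and they strictly separate those of $P_{l+1}$.

Consequently, when no entry vanishes, the number of sign changes in $P_1(\lambda),\dots,P_n(\lambda)$ is the number of roots of $P_n$ above $\lambda$. For $\lambda\le0$ this means that $S(\phi_\lambda,t)$ is the number of roots of $P_n$ below $\lambda$.

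Now $\partial_tP_n=(\lambda-1)P_{n-1}$, and $P_{n-1}P_n'>0$ at the roots of $P_n$. Hence these roots increase strictly with $t$. For $t$ slightly below $\theta$ they lie slightly to the left of the roots of $\Pi$, so $n-1-q+k$ of them are below $\lambda_k$. Finally, each $\phi_k^{(r)}$ is a non-zero polynomial on $(0,1)$. □

We fix such a $\tau>\theta-1/2$.

## 3. MAIN RESULTS

Throughout, $p>a_0$, $y=y(p)$, and $x\in\Sigma$ is any function with $x|_{\mathbb Z}=y$. Put $M=\sup\{i:y_i\ne0\}\le\infty$. Except in Theorem 2, $\beta=n\ge2$ is an integer. The argument has four steps.

(A) We construct a spline whose sign is the optimal control $x^{(n)}$ (Lemma 5).

(B) If $M<\infty$, then $x$ has as many zeros as Lemma 2 allows, and the grid detects them. Adding $E$ changes nothing on the grid, but for $n\ge4$ it produces too many zeros (Lemma 6, Theorem 1).

(C) We describe infinite tails, exclude them for $\beta\le2$, and find their possible rates of decay (Lemma 7, Theorems 2 and 3).

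(D) We follow the number of cells free of zeros as $a$ grows (Lemma 8, Theorem 4).

**LEMMA 5.** *There is an integrable spline $\psi\not\equiv0$, with $\psi(-t)=(-1)^n\psi(t)$, which vanishes outside $[-M,M]$ and vanishes identically on no cell inside, such that*

$$y=pe+d(\psi),\qquad x^{(n)}=\operatorname{sign}\psi\quad\text{a.e. on }[-M,M]. \tag{8}$$

*With a constant $C$ that is locally bounded in $p$, the integrals $I_j=\int_j^\infty|\psi|$ satisfy*

$$I_j\le C(I_j-I_{j+1}),\qquad j\ge0. \tag{9}$$

*Proof.* The map $d$ is bounded from the integrable splines to $\ell_2$. Minimize $\frac12\|pe+d(\psi)\|^2+\int|\psi|$ over these splines. A minimizer $\psi$ exists by local compactness and Fatou's lemma. Put $z=pe+d(\psi)$.

By minimality, the functional $\varphi\mapsto-\langle z,d(\varphi)\rangle$ is at most $\int|\varphi|$, with equality at $\psi$. By the Hahn–Banach theorem it equals $\int u\varphi$ for some $u$ with $|u|\le1$. Taking $\varphi=B_n(\cdot-i)$ gives $\Delta^nz_i=\int B_n(t-i)u(t)\,dt$. So the solution of $f^{(n)}=u$ that interpolates $z$ at $0,\dots,n-1$ interpolates it everywhere, and $z\in K$.

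For every $f\in\Sigma$ with $f|_{\mathbb Z}\in\ell_2$,

$$\langle pe-z,f\rangle=\int\psi f^{(n)}\le\int|\psi|=\langle pe-z,z\rangle .$$

Hence $z=y$, and $x^{(n)}\psi=|\psi|$. Since $pe\notin K$, $\psi\not\equiv0$. An integrable polynomial on a half-line is zero. So $\psi$ vanishes beyond $M$ and is determined by $d(\psi)$, which gives its symmetry.

Apply (7) to $f=x$. The left side is $I_j$, and the last sum is $\sum_{i>j}y_i^2$. By (4), the boundary terms are at most $C\int_j^{j+1}|\psi|$. This proves (9). It also shows that if $\psi\equiv0$ on $[j,j+1]$, then $y_i=0$ for all $i>j$. □

A non-zero compactly supported spline occupies at least $n$ cells. Thus, by (8), $x$ is unique and even on $[-M,M]$. Summing (8) gives $\sum y_i=p$. So $a$ determines $p$, and $p\mapsto a$ is an increasing homeomorphism of $(a_0,\infty)$. We use the two parameters interchangeably.

**LEMMA 6.** *Let $M<\infty$, and let $\psi$ have $s$ sign changes. Then $x^{(n)}$ equals a constant $\eta=\pm1$ on $(M-1,M)$, and $\eta y_M<0$. Let $\hat x$ be $x|_{[-M,M]}$ continued by the polynomials that represent it on the two end cells. Then $y$ has exactly $s+n-2$ sign changes, and $\hat x$ has exactly $s+n$ zeros: $s+n-2$ in $(-M,M)$ and one on each side.*

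*Proof.* On the last cell $\psi=c(M-t)^{n-1}$ with $c\ne0$, so $y_M=d_M(\psi)=-c\,(n-1)!$. This proves the first assertion.

Differentiating a compactly supported function adds at least one sign change. Hence $d(\psi)$ has at least $s+n$ sign changes, and $y$, which differs from it in one entry, has at least $s+n-2$. Since $\eta\hat x(t)\to+\infty$ as $|t|\to\infty$, there is a further zero on each side. By Lemma 2 there are at most $s+n$ zeros in all. □

**THEOREM 1.** *If $\beta\ge4$ is an integer and $a>a_0$, then the optimal sequence in (3) has infinite support.*

*Proof.* Suppose that $M<\infty$. Choose $\varepsilon=\pm1$ so that $\varepsilon E^{(n)}=\eta$ on $(M,M+\theta)$. Define $G\in\Sigma$ by

$$G=\varepsilon E\ \text{ on }[M,\infty),\qquad G^{(n)}=\hat x^{(n)}\ \text{ on }(-\infty,M).$$

Take $\gamma>0$ so small that $y_i+\gamma G(i)$ has the sign of $y_i$ whenever $y_i\ne0$. By (4), there is a smooth $\chi$, equal to 1 near $M$ and to 0 for large $t$, with $|(\chi x)^{(n)}|\le1+\gamma/2$ on $[M,\infty)$. Put

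$$F=\tilde x+\varepsilon E+\gamma G,\qquad \tilde x=\begin{cases}\hat x,&t\le M,\\ \chi x,&t\ge M.\end{cases}$$

Then $F^{(n)}G^{(n)}\ge\gamma/2$ a.e. Indeed, to the left of $M$ the terms $\hat x+\gamma G$ dominate, and to the right the terms $\varepsilon E+\gamma G$ do.

The function $F$ has at least $s+n-2$ zeros in $(-M,M)$. It has another to the left of $-M$, because $\eta F(-M)<0$ and $\eta F(t)\to+\infty$ as $t\to-\infty$. It also vanishes at $M+1,M+2,\dots$.

Apply Lemma 2 on $[t_1,R+\tau]$, with $-t_1$ and the integer $R$ large. There $F^{(n)}$ has $s+R-M$ sign changes, and $F=(1+\gamma)\varepsilon E$ near the right end. By (6),

$$s+n-1+(R-M)\le s+(R-M)+n-q .$$

Hence $q\le1$, that is, $n\le3$. □

The next lemma does not use optimality. The second part of its proof is the argument of Poincaré's theorem on recurrences; compare Máté and Nevai (1990).

**LEMMA 7.** *Let $x\in\Sigma$ and $x(i)\to0$ as $i\to+\infty$. On some right half-line, let $\psi$ be an integrable spline that vanishes identically on no cell and satisfies (9), and let $x^{(n)}=\operatorname{sign}\psi$ there. Then there are $\varepsilon=\pm1$, $k\in\{1,\dots,q\}$ and numbers $\rho_j$ with $\rho_{j+1}/\rho_j\to\lambda_k$ such that, as $t,j\to+\infty$,*

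$$x^{(r)}(t)-\varepsilon E^{(r)}(t)\to0\ \ (r<n),\qquad \psi(j+\cdot)/\rho_j\to\phi_k\ \text{ in }L_1(0,\infty). \tag{10}$$

*Moreover $d_{j+1}(\psi)/d_j(\psi)\to\lambda_k$, and for large $j$*

$$\operatorname{sign}\rho_j=\operatorname{sign}d_j(\psi)=\varepsilon(-1)^{j+k},\qquad \operatorname{sign}x'(j)=\varepsilon(-1)^j. \tag{11}$$

*Proof.* Let $\omega$ be smooth and supported in $(-1,1)$, with $\omega(0)=1$. Put $z=x-\sum_ix(i)\omega(\cdot-i)$. Then $z$ vanishes on $\mathbb Z$, $z^{(n)}=\operatorname{sign}\psi+o(1)$, and $z/E$ extends continuously to the integers.

On $[i,j]$ the step function $\psi^{(n-1)}$ has at most $j-i-1$ sign changes, so $\psi$ has at most $j-i+n-2$. Fix $|c|<1$. For large $i$, $(z-cE)^{(n)}$ has the sign of $\psi$. By Rolle's theorem, $z-cE$ then has at most $j-i+2n-2$ zeros in $[i,j]$, multiple zeros being counted twice. The integers account for $j-i+1$ of them.

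Hence $z/E\ne c$ for all large $t$. As $c\in(-1,1)$ is arbitrary, the function $z/E$, truncated at $\pm1$, has a limit $\varepsilon\in[-1,1]$.

Any limit point $f$ of the shifts $x(2j+\cdot)$ lies in $\Sigma$ and vanishes on $\mathbb Z$. By Lemma 3, $|f|\le|E|$, so $f=\varepsilon E$. The functions $\operatorname{sign}\psi(2j+\cdot)$ have boundedly many jumps on each bounded interval. They therefore converge to $\varepsilon E^{(n)}$ locally in $L_1$. Thus $|\varepsilon|=1$, the first part of (10) holds, and $\psi$ has zeros $j+\theta+o(1)$.

By (9), the functions $\psi(j+\cdot)/I_j$ have uniformly exponentially small tails, so they are relatively compact in $L_1(0,\infty)$. Their limit points vanish at $\theta,\theta+1,\dots$. By Lemma 4,

$$\psi(j+\cdot)=\sum_{l=1}^qv_{j,l}\phi_l+o(I_j),\qquad \max_l|v_{j,l}|\asymp I_j .$$

Shifting by 1 gives $v_{j+1,l}=\lambda_lv_{j,l}+o(I_j)$.

Since $|\lambda_1|>\dots>|\lambda_q|$, the least $l$ maximizing $|v_{j,l}|$ is eventually non-increasing in $j$, and so is eventually a constant $k$. Put $\rho_j=v_{j,k}$; then $\rho_{j+1}/\rho_j\to\lambda_k$. The numbers $r_l=\limsup_j|v_{j,l}/\rho_j|\le1$ satisfy $|\lambda_k|r_l=|\lambda_l|r_l$, so $r_l=0$ for $l\ne k$. This proves (10).

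On $(0,1)$ we have $\phi_k^{(n-1)}=(\lambda_k-1)^{n-1}$. Hence $d_{j+1}(\psi)\sim-(1-\lambda_k)^n\rho_j$. Also, by Lemma 4, $\phi_k$ has the sign $(-1)^{k+q}$ near $\tau$. Comparing the sign of $\psi$ near $j+\tau$ with that of $\varepsilon E^{(n)}$, given by (6), we obtain (11). □

**THEOREM 2.** *If $0<\beta\le2$, then the optimal sequence in (3) has finite support for every $a>0$.*

*Proof.* For $\beta\le1$ it is $y_i=(a-|i|^\beta)_+$.

*The case $\beta=2$.* Suppose that $M=\infty$. Lemma 7 applies with $\lambda_1=0$ and $\phi_1=(1-t)_+$. For large $j$, therefore, the values $\psi(j)\sim\rho_j$ alternate in sign, $y_j$ has the sign of $\psi(j)$, and the zeros of $\psi$ are $j-r_j$ with $0<r_j\to0$. Integrating $x''=\operatorname{sign}\psi$ against the hat function centred at $j$ gives

$$y_{j+1}-2y_j+y_{j-1}=(2r_j-r_j^2-r_{j+1}^2)\operatorname{sign}\psi(j).$$

The left side has the sign of $-\psi(j)$. Hence $r_{j+1}^2>2r_j-r_j^2>r_j^2$, which contradicts $r_j\to0$.

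*The case $1<\beta<2$.* Let $x^R\in\Sigma$ minimize $\sum_{|i|\le R}(x(i)-pe_i)^2$. Let $y^R$ be its sequence of values for $|i|\le R$, extended by zero. Then $\|y^R-pe\|\le\|y-pe\|\le p$. By compactness and Fatou's lemma, $y^R\to y$ pointwise and these norms converge. So $y^R\to y$ in $\ell_2$.

The function $x^R$ maximizes $\langle pe-y^R,f\rangle$ over $f\in\Sigma$. This functional must vanish on linear functions. It therefore equals $\int\Psi f'$, where $\Psi$ is constant on cells, vanishes outside $[-R,R]$, has zero integral, and has the jump $y_i^R$ at $i\ne0$. Call a cell positive or negative according to the sign of $\Psi$, and let $U$ be the union of the negative cells.

For $v=(x^R)'$ and $t$ in a positive cell,

$$v(t)=\min_{s\in U}\big(v(s)+|t-s|^\alpha\big). \tag{12}$$

Indeed, the right side has Hölder constant at most 1, is nowhere below $v$, and equals $v$ on $U$. If (12) failed, it would give a larger value of $\int\Psi v$.

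On a cell $[j,j+1]\subset[-R,R]$, $v$ differs from its mean $y^R_{j+1}-y^R_j$ by at most $1/(1+\alpha)$. So $|v|\le1+4p$ on $[-R,R]$, and the minimum in (12) is attained within the distance $D=(2+8p)^{1/\alpha}$ of $t$. Put

$$12\gamma=\alpha(1-\alpha)(D+1)^{\alpha-2}.$$

By (12), $v(t)+6\gamma t^2$ is concave on a positive cell. So the mean of $v$ there exceeds the average of its two end values by at least $\gamma$.

Choose $J$ so that, for all large $R$, the means of $v$ over the cells in $[J,R]$ are less than $\min(\gamma/2,\alpha/(1+\alpha))$ in modulus. Then $|v|<1$ on $[J,R]$. A positive cell in $[J+D,R]$ has two properties:

- The sum of the end values of $v$ is at most $-\gamma$.
- If $v(t)\le0$ at an end point $t$, then the neighbouring cell at $t$ is negative. For the minimizer in (12) satisfies $|t-s|^\alpha\le-v(s)<1$.

The same holds with all signs reversed.

Start from a positive or negative cell, at an end point where $v$ has the opposite sign. We obtain a chain of adjacent cells of alternating signs, and at their successive end points $|v|$ grows by at least $\gamma$. After at most $1+1/\gamma$ steps this contradicts $|v|<1$. Thus $\Psi=0$ to the right of $J+D+1/\gamma+3$, a bound independent of $R$. Let $R\to\infty$ and use the evenness of $y$. □

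**THEOREM 3.** *Let $\beta=n\ge3$ be an integer, and let the optimal sequence in (3) have infinite support. Then $x(t)-\varepsilon E(t)\to0$ as $t\to+\infty$ for some $\varepsilon=\pm1$, the $y_i$ eventually alternate in sign, and*

$$\lim_{i\to+\infty}y_{i+1}/y_i=\lambda_k,$$

*where $k=1$ if $n=3$, and $k\in\{1,2\}$ if $n\ge4$.*

*Proof.* By Lemmas 5 and 7, only the inequality $k\le2$ remains. Take a large integer $R$ and put $T=R+\tau$. On $[-T,T]$, let $Z$ be the number of zeros of $x$, and let $s$ and $s'$ be the numbers of sign changes of $\psi$ and $\psi^{(n-1)}$. Let $N_R$ be the number of sign changes in $y_{-R},\dots,y_R$.

By (10), (6) and Lemma 4, $S(x,T)=q$ and $S(\psi,T)=n-1-q+k$. By symmetry, $S(x,-T)=n-q$ and $S(\psi,-T)=q-k$. Lemma 2 gives

$$Z\le s+n-2q,\qquad s\le s'+2q-2k-n+1 .$$

The jumps of $\psi^{(n-1)}$ change sign at least $s'-1$ times, so (8) gives $s'\le N_R+3$. Therefore

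$$N_R\le Z\le N_R+4-2k, \tag{13}$$

and $k\le2$. □

From now on $n\ge3$. If $k=1$, then by (11) $x$ has a zero in $(R,T)$ and another in $(-T,-R)$. So for both values of $k$ the second inequality in (13) is an equality, and $x$ has exactly $N_R$ zeros in $(-R,R)$. In particular, $x$ attains the bound of Lemma 2. For $M<\infty$, Lemma 6 gives the same facts for $\hat x$.

Thus $x$ has at most one zero between two successive integers at which $y$ is non-zero, and exactly one critical point between two consecutive zeros. In all cases, the following holds on $[0,M]$.

**T1.** The zeros of $x$ are simple, and each cell contains at most one.

**T2.** If $x(t)\ne0$ and $x(t)x'(t)\le0$, then $xx'<0$ to the right of $t$, up to the next zero of $x$ or up to $M$.

Call $[j,j+1)$, $0\le j<M$, a *vacancy* if it contains no zero of $x$. Let $V=V(p)$ be the number of vacancies. It is finite by Theorem 3. By Lemma 1 and T1, $V(p)\to\infty$ as $p\to\infty$.

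We say that $x$ *falls* at the integer $j$ if $x(j)x'(j)\le0$. When $M=\infty$, (11) shows that $x$ falls at all large integers if $k=1$, and at no large integer if $k=2$. Put $\delta=(2n^2)^{-n}$.

**LEMMA 8.** *Let $1\le j\le M$ and $|y_i|<\delta$ for all $i\ge j$. Suppose that $x$ falls at $j$, or that $[j-1,j)$ is a vacancy. Then $x$ falls at every integer of $[j,M]$, and there is no vacancy to the right of $j$.*

*Proof.* Each cell in $[0,M]$ contains an interval of length $1/n$ on which $x^{(n)}$ is constant. An $n$-th difference with step $n^{-2}$ shows that $\max|x|\ge\delta$ on the cell.

If $[j-1,j)$ is a vacancy and $x$ does not fall at $j$, then $|x|$ increases on this cell by T2. It stays below $\delta$, which is impossible.

So $x$ falls at $j$. Let $j<M$. By T2, $|x|$ decreases from $j$ until it reaches zero. Hence there is a zero $t_0\in[j,j+1)$, and by T1 it is the only one in the cell. If $x$ did not fall at $j+1$, then $|x|$ would increase on $[t_0,j+1]$ and again stay below $\delta$ on the whole cell. Induction completes the proof. □

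**THEOREM 4.** *Let $\beta=n\ge3$ be an integer. Let $\mathcal A$ be the set of $a>a_0$ for which the support is infinite and $y_{i+1}/y_i\to\lambda_1$, and let $\mathcal B=(a_0,\infty)\setminus\mathcal A$. Then $\mathcal A$ is open, and both $\mathcal A$ and $\mathcal B$ are unbounded.*

*For $n\ge4$, the limit of $y_{i+1}/y_i$ on $\mathcal B$ is $\lambda_2$. For $n=3$, $\mathcal B$ is the set where the support is finite, and its interior is unbounded.*

*Proof.* The descriptions of $\mathcal B$ follow from Theorems 1 and 3. We regard $\mathcal A$ and $\mathcal B$ as sets of values of $p$. Since $B_3$ has mass $2/3$ on its middle cell, for $n=3$ and $\eta=\pm1$ we have

$$x'''=\eta\ \text{ on }(i-1,i)\quad\Longrightarrow\quad\eta\,\Delta^3y_{i-2}\ge1/3. \tag{14}$$

Let $p_\nu\to p$, with corresponding $x_\nu,y^\nu,\psi_\nu,M_\nu,V_\nu$. All assertions about them are for large $\nu$. If $M<\infty$, put $J=M$. Otherwise take $J$ so large that (11) and $|y_j|<\delta$ hold for $j\ge J-2$. In both cases $y_J\ne0$, and all vacancies of $x$ lie in $[0,J)$.

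We have $M_\nu\ge J$ and $|y^\nu_i|<\delta$ for $i>J$. By compactness and the uniqueness of $x$ on $[0,J]$, $x_\nu\to x$ in $C^1[0,J]$. By T1, these functions have equally many zeros in $[0,J)$, and so equally many vacancies there. Lemma 8 allows at most one further vacancy. Thus

$$V_\nu\in\{V,V+1\}. \tag{15}$$

*Step 1: $\mathcal A$ is open and $V$ is locally constant on it.* If $p\in\mathcal A$, then $x(J)x'(J)<0$, so $x_\nu$ falls at $J$. Also $M_\nu=\infty$. For $n\ge4$ this is Theorem 1. For $n=3$ it follows from (14) and Lemma 6, since $|y_i^\nu|<\delta$ for $i\ge J-2$ and $8\delta<1/3$. Lemma 8 now gives $p_\nu\in\mathcal A$ and $V_\nu=V$.

*Step 2: $V$ is locally constant on $\mathcal B$.* Let $p,p_\nu\in\mathcal B$, and suppose that $V_\nu=V+1$. For $n\ge4$, Lemma 8 shows that $x_\nu$ falls at all large integers, so $p_\nu\in\mathcal A$, a contradiction.

Let $n=3$. By (14), $M_\nu\le M+2$, and there is exactly one vacancy in $[M,M_\nu)$. Let $\eta$ be the value of $x_\nu'''$ on its last cell.

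Suppose that $M_\nu=M+2$. Since $\Delta^3y^\nu_M\to-y_M$, (14) gives $\eta y^\nu_M<0$. By Lemma 6, also $\eta y^\nu_{M+2}<0$. So the number of zeros in $[M,M+2)$ is even, and hence so is the number of vacancies. This is a contradiction.

Suppose that $M_\nu=M+1$. On $[M,\infty)$ the function $\eta\hat x_\nu$ is a cubic $Q$ with $Q'''=1$. Put $b_r=Q^{(r)}(M+1)$. Then $b_0<0$ by Lemma 6, and $b_1\ge0$ by Lemma 8.

The cubic has exactly one zero in $[M,\infty)$. By the equality case of Lemma 2, $Q'$ has at most one zero there, and a zero of $Q''$ there must be followed by a zero of $Q'$. If $b_2\le1/2$, then $Q''$ vanishes at $M+1-b_2>M$. So $Q'$ has the two distinct zeros

$$M+1-b_2\pm\sqrt{b_2^2-2b_1},$$

and both lie in $[M,\infty)$, which is impossible. Hence $b_2>1/2$, and Taylor's formula gives

$$0=\eta x_\nu(M+2)\ge b_0+b_1+b_2/2-1/6>b_0+1/12 .$$

This contradicts $b_0=\eta y^\nu_{M+1}\to0$.

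Since $V\to\infty$, Steps 1 and 2 show that neither $\mathcal A$ nor $\mathcal B$ contains a half-line. So both are unbounded.

*Step 3: the interior of $\mathcal B$ for $n=3$.* Let $p\in\mathcal B$ and $p_\nu\in\mathcal A$. We show that the parity of $V_\nu$ is determined by $p$. Passing to a subsequence, we may assume that $x_\nu$ converges locally in $C^2$ to some $x\in\Sigma$ interpolating $y$.

For each $j\ge M$, (9) shows that the splines $\psi_\nu/\int_j^\infty|\psi_\nu|$ have a limit point $\varphi_j$ in $L_1(j,\infty)$. It satisfies (9), so it is not identically zero on $[j,j+1]$. Moreover $\int\varphi_jx'''=\int|\varphi_j|=1$.

If another interpolant $f\in\Sigma$ of $y$ agrees with $x$ on $[0,j]$, then $\int\varphi_jf'''=1$ by (7). Hence $f'''=x'''$ on $[j,j+1]$. By induction from $j=M$, the function $x$ on $[0,\infty)$ depends only on $p$.

The spline $\varphi=\varphi_{M+2}$ vanishes identically on no cell. For if $[i,i+1]$ were the first such cell, then $i\ge M+3$ and $x'''$ would be constant on $(i-1,i)$, contrary to (14). So Lemma 7 applies to $x$ and $\varphi$, with $k=1$ and with $\varepsilon$ depending only on $p$.

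Fix a large $R$. By (11), along the subsequence defining $\varphi$, the number $y_R^\nu=d_R(\psi_\nu)$ has the sign $\varepsilon(-1)^{R+1}$, and $x_\nu$ falls at $R$. By Lemma 8, $x_\nu$ has exactly $R-V_\nu$ zeros in $[0,R)$. As $x_\nu(0)>0$, we get $(-1)^{V_\nu}=-\varepsilon$.

Together with (15) and Step 1, this shows that every $p$ has a neighbourhood in which $V|_{\mathcal A}$ is constant. If $\mathcal A$ were dense in a half-line, $V|_{\mathcal A}$ would be constant on that half-line. This contradicts $V\to\infty$. □

*Remark.* Two questions remain open. We do not know what happens for non-integer $\beta>2$. Nor do we know whether $\mathcal B$ is discrete for $n\ge4$.

## 4. APPLICATIONS TO REGRESSION ESTIMATION

In this section $\beta=n\ge2$ is an integer.

*Quadratic risk.* In model (1) consider the estimators $\sum w_iY_i$ with $\sum|w_i|(1+|i|)^n<\infty$. Such an estimator is *minimax linear* if it minimizes, among them, the maximal mean squared error for $f(0)$ over $\Sigma(n,L)$. Put $\kappa=\sigma^2N^{2n}/L^2$. The reduction to (3) below is the method of the hardest one-dimensional subproblem of Donoho (1994b).

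**THEOREM 5.** *The minimax linear estimator is unique. Its weights are $w_i=y_i/\sum_jy_j$, where $y$ solves (3) for $a=a(\kappa)$, and $a(\cdot)$ is an increasing homeomorphism of $(0,\infty)$ onto $(a_0,\infty)$.*

*Consequently, for all $N,L,\sigma>0$, it uses finitely many observations if $n=2$, and infinitely many if $n\ge4$. For $n=3$, each case occurs on intervals of arbitrarily large values of $\kappa$.*

*Proof.* The maximal risk is $L^2N^{-2n}\big(b(w)^2+\kappa\|w\|^2\big)$, where

$$b(w)=\sup_{f\in\Sigma}\Big|f(0)-\sum w_if(i)\Big| .$$

The function $\kappa(p)=\int|\psi|=pa-\|y\|^2$ is continuous and positive for $p>a_0$, and tends to 0 as $p\downarrow a_0$. It tends to infinity with $p$, because $\|pe-y\|\le C\int|\psi|$ and $|\Delta^ny_i|\le1$. Choose $p$ with $\kappa(p)=\kappa$.

Taking $f=x$ gives

$$b(w)^2+\kappa\|w\|^2\ge(a-\langle w,y\rangle)^2+\kappa\|w\|^2 .$$

The right side has the unique minimizer $w=ay/(\kappa+\|y\|^2)=y/p$. For this $w$, the exponential decay of $\psi$ gives $f(0)-\sum w_if(i)=p^{-1}\int\psi f^{(n)}$ for all $f\in\Sigma$. So $b(w)=\kappa/p=a-\langle w,y\rangle$, and equality holds.

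Finally, $p=\kappa/b(w)$ is determined by $\kappa$, so $\kappa(p)$ is injective. The remaining assertions follow from Theorems 1, 2 and 4. □

For $n\ge4$, therefore, every kernel estimator with a compactly supported kernel has strictly larger maximal risk than the minimax linear one, whatever the bandwidth. The weights decay exponentially, and there is no conflict with the asymptotic optimality of the compactly supported kernel.

*Bahadur risk.* The same weights serve for the probability of a large error, the criterion studied by Korostelev (1996). Let $a=cN^n/L>a_0$, $\hat f=\sum y_iY_i/p$ and $u=LN^{-n}\|y\|/\sigma$. With $\Phi$ the standard normal distribution function, and suprema over $\Sigma(n,L)$,

$$\Phi(-u)\le\inf_{\tilde f}\sup_fP_f\big(|\tilde f-f(0)|\ge c\big)\le\sup_fP_f\big(|\hat f-f(0)|\ge c\big)\le2\Phi(-u).$$

The lower bound comes from testing between the functions $\pm LN^{-n}x(Nt)$. For the upper bound, the bias of $\hat f$ is at most $c-LN^{-n}\|y\|^2/p$, and its standard deviation is $\sigma\|y\|/p$. So (3) determines this risk within a factor of 2 at fixed $N$.

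*Random design.* The infinite support depends on the regular spacing of the design.

**THEOREM 6.** *Let $\{t_i\}$ be a homogeneous Poisson process on $\mathbb R$. Almost surely, for every $a>0$, every solution of*

$$\sum_ix^2(t_i)\to\inf,\qquad x\in\Sigma(n,1),\quad x(0)=a,$$

*vanishes at all but finitely many $t_i$.*

*Proof.* Fix a small $\zeta\in(0,1/(2n))$. Almost surely there are infinitely many integers $j>0$ such that $(j,j+1]$ contains no design point, while each of the intervals

$$[j-(2r+1)\zeta,\ j-2r\zeta],\qquad 0\le r<n,$$

contains one.

The infimum is finite, so $x(t_i)\to0$. The Taylor polynomial of degree $n-1$ of $x$ at $j$ is therefore at most $C\zeta^n+o(1)$ in modulus at these $n$ points, which are $\zeta$-separated. Interpolation gives $|x^{(r)}(j)|\le C'\zeta^{n-r}$, $r<n$, for large such $j$, with $C'$ depending only on $n$.

If $\zeta$ is small enough, the Hermite polynomial joining these data at $j$ to zero data at $j+1$ has $n$-th derivative bounded by 1 on $[j,j+1]$. Replace $x$ by this polynomial on $[j,j+1]$, and by zero afterwards. The new function is admissible, and it has a smaller sum unless $x(t_i)=0$ for all $t_i>j$. The negative half-line is treated in the same way. □
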